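# A Sharp Boundary for False Discovery Control at Estimated Change-points in High-dimensional Gaussian Longitudinal Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** After change-points have been estimated from high-dimensional longitudinal data, the same data are commonly used to decide which coordinates changed. We determine the cost of this reuse for $n\ge2$ Gaussian subjects observed in $p$ coordinates at $T$ times, with unknown variances and arbitrary temporal dependence. The false discovery rate must be at most $\alpha$ however the times are chosen. Suppose that there are at most $q$ change-points, each affecting at most $s=o(p)$ coordinates, and that the spatial correlation matrices of the increments have eigenvalues bounded by an integer $\lambda=o(s)$. For a change of $d$ standard deviations in $s$ coordinates, the first-order minimax boundary for full power is
$$\frac{n-1}{2}\log(1+d^2)=\log\frac ps+\frac{\lambda}{s}\max\Big\{\log T,\ \frac{\log q}{\alpha}\Big\}.$$
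When $q$ is bounded, and also when $\log q\sim\log T$, the boundary is attained by procedures whose finite-sample error control holds for every covariance matrix. We also find the exact asymptotic worst-case error of the uncorrected Benjamini–Hochberg procedure in this setting.

## 1. Introduction

In a functional magnetic resonance imaging (fMRI) experiment, a few subjects are scanned at many voxels and many times. The investigator wants to know when the mean response changes and where in the brain it changes. Zhong and Li (2016) developed a test and a segmentation method for the first question, allowing dependence in both time and space. In their application, with 14 subjects, 33,866 voxels and 192 times, they estimated 59 change-points. They answered the second question by running paired $t$-tests at those times and thresholding at a false discovery rate (FDR) of 0.01.

The second step is not covered by their theory, because the tested times were selected from the same data. Such reuse is a recognized source of error in neuroimaging (Kriegeskorte et al., 2009). It is asymptotically harmless if the estimated change-points equal the true ones with probability tending to one. That requires every change to be strong, which cannot be assumed when the response rises and falls gradually.

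This article asks how much signal is needed to identify the changed coordinates when the FDR must be controlled at whatever times are selected. We obtain three results for Gaussian data. In the first two, $\lambda$ bounds the eigenvalues of the spatial correlation matrices, $s$ is the number of changed coordinates, and $\lambda\ll s\ll p$.

First, we find the worst-case error of the uncorrected analysis. At times with at least $s$ true discoveries, the Benjamini and Hochberg (1995) procedure (BH) keeps its level asymptotically if $\lambda\log T=o(s)$. If $\lambda\log T/s\to c>0$, its false discovery proportion can reach an explicit constant $f_c>\alpha$, and no more.

Second, we establish the minimax boundary displayed in the abstract, for fixed or diverging $n\ge 2$. The lower bound applies to all procedures. A Bonferroni correction over time would add $\log T$ to the right side. The necessary addition is smaller by a factor of order $s/\lambda$.

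Third, when change-points are few or very numerous, the boundary is attained by procedures that control the error under arbitrary dependence. For few change-points and small $n$, the main tool is a new finite-sample inequality. It says that if selection has produced many false discoveries, then the same data set very likely contains many more near misses. Counting the near misses gives a valid procedure whose definition involves neither $p$, nor $T$, nor the covariance.

Several lines of work are related. Benjamini and Bogomolov (2014) test selected families of hypotheses at a level proportional to the fraction selected, which is a Bonferroni-sized correction when few are selected. Peng et al. (2026) attribute a change to coordinates by maximizing a rank statistic over all splits, so that their guarantee does not depend on the detector. Ouerfelli et al. (2026) and Bücher and Decker (2026) control family-wise errors for blocks and for coordinates, respectively. For a single family of independent tests, the term $\log(p/s)$ is known; see Arias-Castro and Chen (2017) and Abraham, Castillo and Roquain (2024). For independent noise of known variance, expressions of the form $\log(p/s)+s^{-1}\log T$ arise in the detection problems of Butucea and Ingster (2013) and Chan and Walther (2015). To our knowledge, the boundary for FDR control after selection, its dependence on $\lambda$, $q$ and $n$, and its attainability under unknown dependence are new. Sources of individual techniques are credited where they are used.

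Section 2 sets out the problem and studies the uncorrected analysis. Section 3 gives procedures that are valid under arbitrary dependence. Section 4 establishes the boundary. Section 5 considers mixture models, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2. Testing at Estimated Change-points

### 2.1. Model and Error Criterion

Let $X_{it}\in\mathbb R^p$ be the measurement on subject $i$ at time $t$, with mean $\mu_t$, where $n\ge2$ and $T\ge2$. For $1\le t<T$ and $1\le j\le p$, put
$$Y_{tj}=(X_{i,t+1,j}-X_{itj})_{i=1}^n\in\mathbb R^n .$$
Let $\sigma_{tj}$ be the standard deviation of an entry of $Y_{tj}$, and let $d_{tj}=(\mu_{t+1,j}-\mu_{tj})/\sigma_{tj}$ be the effect size. The pair $(t,j)$ is *null* if $d_{tj}=0$, and $t$ is a change-point if some $(t,j)$ is not null. We use two conditions.

**(C1).** The $n$ trajectories are independent and identically distributed Gaussian vectors in $\mathbb R^{pT}$, and every $\sigma_{tj}$ is positive.

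**(C2).** For each $t$, the correlation matrix of $X_{i,t+1}-X_{it}$ has largest eigenvalue at most $\lambda$, where $\lambda$ is a positive integer.

Condition (C1) permits any dependence, including singular covariance matrices. Condition (C2) places no restriction on the dependence between increments at different times.

Let $P_{tj}$ be the two-sided paired $t$-test $p$-value computed from $Y_{tj}$. Write $R_t(u)=\#\{j:P_{tj}\le u\}$, and let $V_t(u)$ be the same count restricted to null pairs.

A *procedure* returns, for every $t$, a possibly empty set of rejected coordinates, called the *map* at $t$. Let $\mathrm{FDP}_t$ be the proportion of null pairs in that map, with $0/0=0$. For a fixed $\alpha\in(0,1)$, we require
$$\mathrm{FDR}^*:=\mathrm E\max_{1\le t<T}\mathrm{FDP}_t\le\alpha. \tag{2.1}$$
For any estimated set of change-points, both the pooled and the average false discovery proportion of the selected maps are at most $\max_t\mathrm{FDP}_t$. Conversely, for each distribution, some data-dependent choice of $t$ attains this maximum. Thus (2.1) is equivalent to FDR control for every selection rule.

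### 2.2. Error of the Uncorrected Analysis

Define $H(v,m)=v\log(v/m)-v+m$ for $v\ge m>0$, and $H(v,m)=0$ for $v<m$. For $c\ge0$, let $f_c\in[\alpha,1)$ be the solution of
$$H(f,\alpha)=c(1-f).$$
Then $f_0=\alpha$, and $f_c$ increases to one as $c\to\infty$. In asymptotic statements, all model parameters may vary along a sequence, while $\alpha$ is fixed.

**Theorem 1.** *Assume (C1) and (C2).*

*(i) For $\delta\in(0,1)$, with probability at least $1-\delta$, all $t$ and all $u\in(0,1]$ satisfy*
$$H\{V_t(u),\lambda k\}\le\lambda\log\{Tk(k+1)/\delta\},\qquad k=\lceil pu/\lambda\rceil .$$

*(ii) Suppose that $\lambda=o(s)$, $s=o(p)$ and $\lambda\log T/s\to c\in[0,\infty)$. Apply BH at level $\alpha$ separately at each time. The largest $\mathrm{FDP}_t$ among maps with at least $s$ true discoveries is at most $f_c+o_p(1)$.*

*(iii) If $c>0$ in (ii), there are distributions satisfying (C1) and (C2) for which, with probability tending to one, every map has at least $s$ true discoveries, and the map with the most rejections has $\mathrm{FDP}_t=f_c+o_p(1)$.*

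For example, $\alpha=0.01$ and $c=0.1$ give $f_c\approx0.078$. For independent coordinates, a bound similar to (i) follows by a union bound from Katsevich and Ramdas (2020). Dependence is handled here by the Gaussian Hölder inequality of Chen, Dafnis and Paouris (2015). Part (iii) shows that the resulting factor $\lambda$ cannot be improved.

## 3. Error Control under Arbitrary Dependence

A correction based on Theorem 1 needs a value of $\lambda$, which is difficult to supply when there are few subjects. The procedures in this section satisfy (2.1) under (C1) alone.

### 3.1. The Near-miss Procedure

Choose in advance a minimum map size $r\ge1$, thresholds $0<u<u'\le1$ and a tolerance $\eta\in(0,1/3)$. Count the pairs that would be reported under the looser requirements:
$$D=\sum_{t=1}^{T-1}R_t(u')\,\mathbf 1\{R_t(u')\ge(1-\eta)r\}.$$
The *near-miss procedure* reports $\{j:P_{tj}\le u\}$ at time $t$ if
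$$R_t(u)\ge r\qquad\text{and}\qquad (u/u')\,D\le c_0\,r, \tag{3.1}$$
and otherwise reports the empty map.

**Theorem 2.** *For every $n\ge2$ there is a constant $c_0=c_0(n,\alpha,\eta)>0$ such that, under (C1), the near-miss procedure satisfies $\mathrm{FDR}^*\le\alpha$. The constant does not depend on $p$, $T$, $r$, $u$, $u'$, the means or the covariance.*

For independent tests the explanation is familiar. Given which $p$-values lie below $u'$, the null ones among them are uniform on $(0,u')$. Conditional uniformity of this kind underlies masking methods such as that of Lei, Ramdas and Fithian (2021). It fails under dependence, and the selection in (3.1) also involves non-null coordinates that may be arbitrarily correlated with the null ones. Theorem 2 shows that the resulting error bound survives, up to a constant.

Correcting only for near competitors is also the idea of Zrnic and Fithian (2024), whose construction starts from simultaneous confidence bounds. Our proof instead perturbs the Gaussian field, as in the work on multiple peaks by Chatterjee (2014) and Ding, Eldan and Zhai (2015). The perturbation uses the unknown covariance, but it occurs only in the proof.

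### 3.2. The Rotation Procedure

Let $o=n^{-1/2}(1,\ldots,1)'$. The value $P_{tj}$ is a function of the angle between $Y_{tj}$ and the line through $o$. For a unit vector $x\in\mathbb R^n$, let $P_{tj}(x)$ be the same function with $x$ in place of $o$. Let $\omega$ be the uniform probability measure on the unit sphere, and put
$$U(x,u)=\max_t\#\{j:P_{tj}(x)\le u\}.$$
Fix $\eta\in(0,1/3)$. For $k\ge1$, define $u_k=(1+\eta)^{-k}$, $\delta_k=\eta\alpha/\{k(k+1)\}$ and
$$\hat v_k=\min\big[v\in\{0,1,\ldots,p\}:\ \omega\{x:U(x,u_k)>v\}\le\delta_k\big].$$
At time $t$, the *rotation procedure* reports $\{j:P_{tj}\le u_k\}$ for the smallest $k$ such that
$$\hat v_k\le(1-\eta)\,\alpha\,R_t(u_k). \tag{3.2}$$
The map is empty if there is no such $k$.

**Theorem 3.** *(i) Under (C1), the rotation procedure satisfies $\mathrm{FDR}^*\le\alpha$.*

*(ii) Assume also (C2), and that at most $s$ coordinates change at each time. Let $1\le r\le p$ and $h=1+\log(p/r)$ satisfy $sh^3=o(p)$ and $\lambda\log(Th)=o(r)$. With probability tending to one, at every time where BH at level $(1-3\eta)\alpha$ makes at least $r$ rejections, the rotation map contains all of them.*

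The construction combines rotation tests (Langsrud, 2005) with randomization bounds on false discoveries (Meinshausen, 2006; Hemerik, Solari and Goeman, 2019; Blanchard, Neuvial and Roquain, 2020), and part (i) uses their argument. What is new is the power analysis, here and in Theorem 5, which holds even when $n=2$.

## 4. The Identification Boundary

For $1\le q<T$, let $\mathcal P(s,\lambda,q)$ consist of the distributions that satisfy (C1) and (C2) and have at most $q$ change-points, each affecting at most $s$ coordinates. A change-point is *$d$-strong* if exactly $s$ coordinates change there, all with $|d_{tj}|\ge d$.

The *power* of a procedure is the infimum, over $\mathcal P(s,\lambda,q)$ and over $d$-strong change-points, of the expected fraction of these $s$ coordinates that it rejects. Put
$$I=\frac{n-1}{2}\log(1+d^2),\qquad b=\log\frac ps+\frac\lambda s\max\Big\{\log T,\frac{\log q}{\alpha}\Big\}.$$

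**(C3).** $\lambda=o(s)$ and $s=o(p)$.

There is no condition on the growth of $n$, $T$ or $q$.

**Theorem 4.** *Assume (C3) and fix $\varepsilon\in(0,1)$.*

*(i) If $I\ge(1+\varepsilon)b$, there are procedures that satisfy $\mathrm{FDR}^*\le\alpha$ throughout $\mathcal P(s,\lambda,q)$ and have power tending to one.*

*(ii) If $I\le(1-\varepsilon)b$, then for any procedures satisfying $\mathrm{FDR}^*\le\alpha$ throughout $\mathcal P(s,\lambda,q)$, the upper limit of the power is less than one. The procedures may depend on $s,\lambda,q,d$ and need not be based on $t$-statistics.*

Each term of $b$ has an interpretation. The term $\log(p/s)$ is the cost of finding the coordinates at a known time. The term $\lambda s^{-1}\log T$ prevents an entire map from arising by chance at one of the $T-1$ times. The term $\lambda(\alpha s)^{-1}\log q$ prevents $\alpha s$ false discoveries from joining one of the $q$ genuine maps. Only the last term is particular to criterion (2.1). When $\log q\le\alpha\log T$, the proof gives the same boundary for the ordinary FDR pooled over all maps.

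The procedure used for part (i) relies on $\lambda$ and $q$ for its error control. The next theorem removes that reliance at both ends of the range of $q$.

**Theorem 5.** *Assume (C3), and fix $\varepsilon\in(0,1)$ and $0<\eta\le\varepsilon/20$.*

*(i) If $\log q=o(b)$ and $I\ge(1+\varepsilon)b$, there are procedures with power tending to one that satisfy $\mathrm{FDR}^*\le\alpha$ for every distribution obeying (C1). For $n<3/\eta$, the near-miss procedure can be used.*

*(ii) Let $\bar b=\log(p/s)+\lambda(\alpha s)^{-1}\log T$. If $I\ge(1+\varepsilon)\bar b$, the power of the rotation procedure tends to one.*

Part (i) includes a fixed number of change-points, the case studied by Zhong and Li (2016). Its thresholds are tuned using $s$ and $b$, but incorrect tuning affects only the power. Part (ii) needs no knowledge of $s$, $d$, $\lambda$ or $q$. It attains the boundary whenever $\bar b/b\to1$, in particular when $\log q\sim\log T$ or $\lambda\log T=o\{s\log(p/s)\}$.

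## 5. An Extension to Mixture Models

Zhong and Li (2016) also allow subjects to belong to latent groups, through the model
$$X_{it}=\sum_{g=1}^G\Lambda_{ig}\mu_{gt}+\Gamma_tZ_i ,$$
where $\Lambda_{ig}$ indicates group membership and the $Z_i$ are independent and identically distributed. Call $(t,j)$ null if coordinate $j$ changes in no group at time $t$, and continue to assume that $Y_{tj}\ne0$ almost surely. The null vectors $Y_{tj}$ then do not involve the group labels.

The proof of Theorem 3(i) uses only the invariance of the null vectors. It therefore applies to this model for centered Gaussian $Z_i$, with any number of groups and any group proportions. If $Z_i$ is merely symmetric about zero, it applies with $\omega$ replaced by the uniform distribution on $\{\pm n^{-1/2}\}^n$. We make no power claim for these extensions.

## 6. Discussion

For Gaussian data with bounded spatial spectrum, the cost of choosing times from the data is shared among the discoveries, and is of order $\lambda s^{-1}\log T$. The upper bounds use only that each entry of $Y_{tj}$ is a fixed linear function of one subject's data. They also cover other finite lists of analyses, such as differences of segment means or choices of smoothing bandwidth, with $T$ replaced by the length of the list.

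Some questions remain. For intermediate $q$, we have not determined whether validity under arbitrary dependence moves the boundary. Theorem 5(ii) shows that it can enlarge the second term of $b$ by a factor of at most $1/\alpha$. The boundary is a first-order Gaussian result, and is not established for the general factor model of Zhong and Li. Finally, the constant $c_0$ given by our proof is conservative, and we have not studied the procedures numerically.

## Appendix: Technical Details

Write $\nu=n-1$. Since $p$-values are scale invariant, we may compute them from
$$Y_{tj}/\sigma_{tj}=m_{tj}\,o+Z_{tj},\qquad m_{tj}=\sqrt n\,d_{tj},\qquad Z_{tj}\sim N(0,\mathrm{Id}_n).$$

### A.1. Preliminary Lemmas

Theorem 1 of Chen, Dafnis and Paouris (2015) gives the following inequality. If $Z_1,\ldots,Z_p$ are jointly Gaussian, each is standard normal in $\mathbb R^n$, and their joint covariance is at most $\lambda$ times the identity, then
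$$\mathrm E\prod_jg_j(Z_j)\le\prod_j\{\mathrm Eg_j(Z_j)^\lambda\}^{1/\lambda}$$
for all nonnegative measurable $g_j$.

**Lemma 1.** *Assume (C1) and (C2), and fix $t$. Let $A_j$ be an event determined by $Z_{tj}$, with $\sum_j\mathrm P(A_j)\le m$. Then*
$$\mathrm P\Big(\sum_j\mathbf 1_{A_j}\ge v\Big)\le \exp\{-H(v,m)/\lambda\}.$$

*Proof.* For $\theta\ge0$, the inequality above gives
$$\mathrm E\exp\Big(\frac\theta\lambda\sum_j\mathbf 1_{A_j}\Big)\le\prod_j\{1+\mathrm P(A_j)(e^\theta-1)\}^{1/\lambda}\le\exp\{m(e^\theta-1)/\lambda\}.$$
For $v>m$, apply Markov's inequality with $\theta=\log(v/m)$. $\square$

For $Y\in\mathbb R^n$ and a unit vector $x$, define
$$W(Y,x)=-\frac\nu2\log\{1-(x'Y)^2/\|Y\|^2\}.$$
If $Y$ is standard normal, the squared cosine has the $\mathrm{Beta}(1/2,\nu/2)$ distribution. For an absolute constant $c>0$,
$$c(1+w)^{-1/2}e^{-w}\le\mathrm P(W\ge w)\le e^{-w},\qquad w\ge0. \tag{A.1}$$
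The upper bound follows by stochastic comparison with $\mathrm{Beta}(1,\nu/2)$. For the lower bound, the density of $W$ at $w$ is
$$\frac{2}{\nu\,\mathrm B(1/2,\nu/2)}(1-e^{-2w/\nu})^{-1/2}e^{-w}.$$
This is at least a constant times $w^{-1/2}e^{-w}$, because $\mathrm B(1/2,\nu/2)\le C\nu^{-1/2}$.

**Lemma 2.** *Let $Y=\sqrt n\,d\,o+Z$, with $d>0$ and $Z$ standard normal. Let $P$ be its $p$-value, and let $\ell$ be the likelihood ratio of $Y/\|Y\|$ relative to $\omega$. If $I\to\infty$, then*
$$\log(1/P)/I\to1\ \text{in probability},\qquad \mathrm E(\log\ell-I)_+=o(I).$$

*Proof.* Put $m=\sqrt n\,d$, so that $m^2\ge2I\to\infty$. With independent $\xi\sim N(0,1)$ and $\chi_\nu^2$, write $Q=n(1+\xi/m)^2/\chi^2_\nu$ and $\theta=d^2/(1+d^2)$. Then $W=W(Y,o)$ satisfies
$$W-I=\frac\nu2\log\{1+\theta(Q-1)\}.$$
Moreover $\nu\theta/2\le I$, and
$$\theta\log Q\le\log\{1+\theta(Q-1)\}\le\min\{\theta(Q-1)_+,(\log Q)_+\}.$$
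It suffices to consider subsequences on which $n\to\infty$ or $n$ is constant. In the first case $Q\to1$ in $L^1$. In the second, $\log Q$ is tight and $\mathrm E(\log Q)_+$ is bounded. In both cases $W/I\to1$ in probability and $\mathrm E(W-I)_+=o(I)$. By (A.1), the same statements hold for $\log(1/P)$.

The likelihood ratio at a direction $x$ is $e^{-m^2/2}\,\mathrm E\exp(m\chi_n\,x'o)$, which increases with $x'o$. Its integral over $\{y:y'o\ge x'o\}$ is at most one, and this set has measure at least $P/2$. Hence $\ell\le2/P$. $\square$

The next lemma bounds the contribution of a non-null coordinate to a rotated count, uniformly in its effect size. Let $\pi(x)$ be the $p$-value of the vector $o$ relative to the direction $x$. It is uniform on $(0,1)$ under $\omega$.

**Lemma 3.** *Let $P(x)$ be the $p$-value of $mo+Z$ relative to $x$. There is an absolute constant $C$ such that, for all $n\ge2$, $m\in\mathbb R$ and $u\in(0,1)$,*
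$$\mathrm P\{P(x)\le u\}\le Cu\{1+\log(1/u)\}/\pi(x).$$

*Proof.* Let $w$ be the level-$u$ critical value of $W$, and let $w_1=\max\{W(o,x),1\}$. We show that
$$\mathrm P\{P(x)\le u\}\le(1+w)^{1/2}e^{w_1-w}. \tag{A.2}$$
This is trivial unless $w_1<w$. In that case put
$$g=1-e^{-2w/\nu},\qquad y=1-e^{-2w_1/\nu},\qquad \beta=1-y/g,\qquad a=(x'o)^2\le y .$$
Let $A$ and $B$ be the components of $mo+Z$ along and perpendicular to $x$. They are independent, and the event is $A^2\ge g\|B\|^2/(1-g)$. Its probability is at most
$$\mathrm E\exp\Big\{\frac\beta2\Big(A^2-\frac{g\|B\|^2}{1-g}\Big)\Big\}
=\Big(\frac gy\Big)^{1/2}\Big(\frac{1-g}{1-y}\Big)^{\nu/2}\exp\Big\{\frac{\beta gm^2}{2}\Big(\frac ay-\frac{1-a}{1-y}\Big)\Big\}.$$
The last exponent is nonpositive, and $g/y\le w/w_1\le w$ by concavity. This proves (A.2). By (A.1), $e^{w_1}\le e/\pi(x)$, $e^{-w}\le Cu(1+w)^{1/2}$ and $w\le\log(1/u)$. The lemma follows. $\square$

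### A.2. Proof of Theorem 1

(i) The count $V_t\{\min(1,\lambda k/p)\}$ has mean at most $\lambda k$. By Lemma 1, it violates the stated inequality with probability at most $\delta/\{Tk(k+1)\}$. Sum over $t$ and $k\ge1$, and use monotonicity in $u$.

(ii) Consider a BH map with $R$ rejections, false discovery proportion $f$, and $R(1-f)\ge s$. Apply (i) at $u=\alpha R/p$ and divide by $R$. Since $H$ is homogeneous of degree one and nonincreasing in its second argument,
$$H(f,\alpha+\lambda/s)\le\frac{\lambda\log T}{R}+\frac\lambda R\log\frac{(R/\lambda+2)^2}{\delta}\le c(1-f)+o(1),$$
uniformly over such maps. Hence $f\le f_c+o(1)$ with probability at least $1-\delta$, for every fixed $\delta$.

(iii) Take the increments to be independent over time. At each time form $\lfloor p/\lambda\rfloor$ independent blocks, each consisting of $\lambda$ identical coordinates. Any remaining coordinates are independent and null. Give $s'=\lceil s/\lambda\rceil$ blocks an effect so large that, with probability tending to one, all their $p$-values at all times are below $\alpha/p$. On this event a map with $R$ rejections has false discovery proportion $1-\lambda s'/R$, which increases with $R$.

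Fix $f\in(\alpha,f_c)$ and put $r=\lceil s'/(1-f)\rceil$. If at least $r-s'$ null blocks have $p$-values at most $\alpha\lambda r/p$, then $R\ge\lambda r$ and $\mathrm{FDP}_t\ge f$. The number of such blocks is binomial with mean $\{1+o(1)\}\alpha r$. Also $r\to\infty$ and $r=o(p/\lambda)$. By Stirling's formula, the event has probability at least
$$\exp[-\{1+o(1)\}rH(f,\alpha)]\ge T^{-1+c'}$$
for some $c'>0$, because $H(f,\alpha)/(1-f)<c$. By independence it occurs at some time with probability tending to one. Together with (ii), this proves (iii). $\square$

### A.3. Proof of Theorem 2

A nonempty map implies $D\ge r$. By (3.1), we may therefore assume that $u\le c_0u'$. Put $\kappa=\alpha\eta/48$. Constants below depend only on $n$ and $\kappa$.

Index the pairs $(t,j)$ by $i$. In an orthonormal basis beginning with $o$, write $Z_i=(\xi_i,\zeta_i)\in\mathbb R\times\mathbb R^\nu$. The fields $\xi=(\xi_i)$ and $\zeta=(\zeta_i)$ are independent, and
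$$P_i=F\big(\|\zeta_i\|/|m_i+\xi_i|\big),$$
where $F$ is the null distribution function of this ratio. The quotient $F(a)/\min(a,1)^\nu$ is bounded above and below by positive constants.

*Step 1: a coupling.* Let $(\tilde\xi,\tilde\zeta)$ be an independent copy of the entire field $Z=(\xi,\zeta)$. Independently, let $\rho$ be uniform on $[1/4,1/2]$. For $\phi\in(0,1)$, define $Z^\circ=(\xi^\circ,\zeta^\circ)$ by
$$\xi^\circ=\rho\xi+(1-\rho^2)^{1/2}\tilde\xi,\qquad\zeta^\circ=(1-\phi^2)^{1/2}\zeta+\phi\tilde\zeta .$$
Given $\rho$, the pair $(Z,Z^\circ)$ is exchangeable. Let $P_i^\circ$ be the $p$-values computed from $Z^\circ$ with the same means. We claim that, for a constant $C_1\ge1$ not depending on $\phi$,
$$\mathrm P\{P_i^\circ>C_1(P_i+\phi^\nu)\mid Z\}\le\kappa. \tag{A.3}$$

Given $Z$, the density of $m_i+\xi_i^\circ$ at $y$ is at most
$$C\int_{1/4}^{1/2}\exp\{-(y-m_i-\rho\xi_i)^2/2\}\,d\rho\le \frac{C'}{\max(1,|\xi_i|)}.$$
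If $|m_i|>4\max(1,|\xi_i|)$, the density is also at most $Ce^{-m_i^2/8}\le C'/|m_i|$ on $|y|\le|m_i|/4$. Consequently, for a small enough constant $c>0$,
$$|m_i+\xi_i^\circ|\ge2c\max(|m_i|,|\xi_i|,1)\ge c\max(|m_i+\xi_i|,1)$$
with conditional probability at least $1-\kappa/2$. Also $\|\zeta_i^\circ\|\le\|\zeta_i\|+C\phi$ with conditional probability at least $1-\kappa/2$. These two bounds and the estimates on $F$ give (A.3). By exchangeability, (A.3) also holds with the two fields interchanged.

Choose $\phi^\nu=u'/(3C_1^2)$ and $u^\circ=2C_1\phi^\nu$, and require $c_0\le\min\{1/(3C_1^2),F(1)\}$. Then $u\le\phi^\nu$, so
$$\begin{aligned}
\mathrm P(P_i^\circ>u^\circ\mid Z)&\le\kappa\quad\text{on }\{P_i\le u\},\\
\mathrm P(P_i>u'\mid Z^\circ)&\le\kappa\quad\text{on }\{P_i^\circ\le u^\circ\}.
\end{aligned}\tag{A.4}$$

*Step 2: false discoveries are hard to predict from $Z^\circ$.* Put
$$J_i=\xi_i-\rho\xi_i^\circ=(1-\rho^2)\xi_i-\rho(1-\rho^2)^{1/2}\tilde\xi_i .$$
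A normal variable with mean $a$ lies in $[-c|a|,c|a|]$ with probability $O(c)$, uniformly in $a$ and its variance. Hence, for a small constant $c_1>0$, we have $\mathrm P(|J_i|<c_1|\xi_i|\mid Z)\le\kappa$.

Let $\theta=F^{-1}(u)\le Cu^{1/\nu}$, and define $E_i=\{\|\zeta_i\|\le\theta|J_i|/c_1\}$. If $i$ is null and $P_i\le u$, then $\|\zeta_i\|\le\theta|\xi_i|$, and therefore
$$\mathrm P(E_i^c\mid Z)\le\kappa. \tag{A.5}$$
Given $(Z^\circ,\rho)$, the variable $J_i$ is $N(0,1-\rho^2)$ and is independent of $\zeta_i$, which is normal with covariance $\phi^2\mathrm{Id}_\nu$. Bounding the density of $\zeta_i$ gives
$$\mathrm P(E_i\mid Z^\circ)\le C(\theta/\phi)^\nu\le C_2\,u/u'. \tag{A.6}$$

*Step 3: counting in both directions.* Let $\mathcal S$ be the set of pairs with $P_i^\circ\le u^\circ$ whose time has at least $(1-\eta/2)r$ such pairs. This set depends only on $Z^\circ$. Put $N=\sum_{i\in\mathcal S}\mathbf 1_{E_i}$, and let $\mathcal B=\{\max_t\mathrm{FDP}_t>\alpha/2\}$.

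On $\mathcal B$, choose the first map with $\mathrm{FDP}_t>\alpha/2$. It has at least $r$ members, of which more than $\alpha r/2$ are null. Condition on $Z$ and use (A.4), (A.5) and Markov's inequality. Except with probability $2\kappa/\eta$, at least a fraction $1-\eta/2$ of its members have $P_i^\circ\le u^\circ$. Except with probability $4\kappa$, at least half of its null members satisfy both $P_i^\circ\le u^\circ$ and $E_i$. Thus
$$\mathrm P(\mathcal B,\ N<\alpha r/4)\le6\kappa/\eta .$$

Now condition on $Z^\circ$. A member $i$ of $\mathcal S$ is counted in $D$ if $P_i\le u'$ and at least a fraction $1-\eta/2$ of the members of $\mathcal S$ at the same time also have $p$-values at most $u'$. This is because $(1-\eta/2)^2\ge1-\eta$. By (A.4), each member fails to be counted with probability at most $\kappa+2\kappa/\eta\le3\kappa/\eta$. Hence
$$\mathrm P(D<|\mathcal S|/2)\le6\kappa/\eta .$$

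On $\mathcal B$ we have $D\le c_0ru'/u$. Combining the last two displays with (A.6),
$$\mathrm P(\mathcal B)\le\frac{12\kappa}{\eta}+\mathrm P\Big(N\ge\frac{\alpha r}4,\ |\mathcal S|\le\frac{2c_0ru'}{u}\Big)\le\frac\alpha4+\frac{8C_2c_0}{\alpha}.$$
Require also $c_0\le\alpha^2/(32C_2)$. Then $\mathrm{FDR}^*\le\alpha/2+\mathrm P(\mathcal B)\le\alpha$. $\square$

### A.4. Proof of Theorem 3

(i) Define $U^0$ and $v_k^0$ in the same way as $U$ and $\hat v_k$, using only the null pairs. Then $v_k^0\le\hat v_k$. A common orthogonal transformation of the null vectors preserves their joint distribution and leaves $v_k^0$ unchanged. Therefore
$$\mathrm P\{U^0(o,u_k)>v_k^0\}=\mathrm E\,\omega\{x:U^0(x,u_k)>v_k^0\}\le\delta_k .$$
With probability at least $1-\eta\alpha$, we thus have $V_t(u_k)\le\hat v_k$ for all $t$ and $k$. On this event (3.2) gives $\max_t\mathrm{FDP}_t\le(1-\eta)\alpha$. This proves (i).

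(ii) The directions with $\pi(x)<\delta_k/2$ have measure $\delta_k/2$. For any other direction, Lemma 3 bounds the expected count at each time by
$$M_k=u_k\big[p+2Cs\{1+\log(1/u_k)\}/\delta_k\big].$$
Lemma 1, Fubini's theorem and Markov's inequality give, for $v\ge0$,
$$\mathrm P(\hat v_k>v)\le\frac{2T}{\delta_k}\exp\{-H(v,M_k)/\lambda\}. \tag{A.7}$$

Put $\alpha_1=(1-3\eta)\alpha$. The indices with $u_k\ge\alpha_1r/p$ satisfy $k=O(h)$, so $M_k=\{1+o(1)\}pu_k$ uniformly over them. By (A.7), all of them satisfy $\hat v_k\le(1+\eta)pu_k$, except with probability $O(Th^3)e^{-cr/\lambda}=o(1)$, where $c>0$ is a constant.

Suppose that BH at level $\alpha_1$ makes $R\ge r$ rejections at $t$. Choose $k$ with $\alpha_1R/p\le u_k<(1+\eta)\alpha_1R/p$. Then $R_t(u_k)\ge R$, and on the event above
$$\hat v_k\le(1+\eta)^2\alpha_1R\le(1-\eta)\alpha R_t(u_k).$$
Thus (3.2) holds at a threshold no smaller than the BH threshold. $\square$

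### A.5. Proofs of Theorem 4(i) and Theorem 5

Write $L=\log(p/s)$ and $B=b-L$. By (C3), $b\to\infty$. Fix $\eta\le\varepsilon/20$, and set
$$r=(1-\eta)s,\qquad u'=e^{-(1+\varepsilon/3)b},\qquad u=e^{-(1+2\varepsilon/3)b}.$$
The absolute $t$-statistic increases stochastically with $|d_{tj}|$. By Lemma 2 and Markov's inequality, all but $o_p(s)$ of the changed coordinates at a $d$-strong change-point have $P_{tj}\le u$.

We need one tail estimate. Let $\beta\in\{\alpha,1\}$ and $\log N\le\beta sB/\lambda$. Let $S$ be a count as in Lemma 1, with mean at most $m=se^{-B-\varepsilon b/4}$. For $v=(1-\eta)^2\beta s$ and large $b$,
$$H(v,m)\ge v\{\log(v/m)-1\}\ge(1-2\eta)\beta s(B+\varepsilon b/5)\ge\beta s(B+\varepsilon b/20).$$
Since $s/\lambda\to\infty$, eventually
$$N\,\mathrm P\{S\ge(1-\eta)^2\beta s\}\le Ne^{-H(v,m)/\lambda}\le e^{-b}. \tag{A.8}$$
This applies to $S=V_t(u')$, because $pu'=se^{-B-\varepsilon b/3}$. All estimates are uniform over $\mathcal P(s,\lambda,q)$.

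*Theorem 4(i).* Report $\{j:P_{tj}\le u'\}$ whenever $R_t(u')\ge r$. Apply (A.8) with $(\beta,N)=(1,T)$ to the times without a change, and with $(\beta,N)=(\alpha,q)$ to the change-points. Except with probability $2e^{-b}$, maps are reported only at change-points, and each has $\mathrm{FDP}_t\le(1-\eta)\alpha$. Hence $\mathrm{FDR}^*\le\alpha$ eventually; at the finitely many earlier indices, report nothing. The power tends to one by the first paragraph.

*Theorem 5(i), $n<3/\eta$.* Use the near-miss procedure with the above $r,u,u'$. It is valid by Theorem 2, and $c_0$ is bounded away from zero over these finitely many $n$. By (A.8), with probability tending to one, $V_t(u')<(1-\eta)r$ at all times. Then only change-points contribute to $D$, and $D\le2qs$. Since $\log q=o(b)$ and $u/u'=e^{-\varepsilon b/3}$, the second condition in (3.1) holds. At a $d$-strong change-point the first holds with probability tending to one, so the power tends to one.

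*Theorem 5(i), $n\ge3/\eta$.* We split the subjects, following the screen-and-clean idea of Wasserman and Roeder (2009). Reserve $\lceil\eta n\rceil+1$ of them. Using the others, screen the pairs with $p$-value at most $u'$ at times having at least $r$ such pairs, and let $D_1$ be their number. Keep a screened pair if its $p$-value from the reserved subjects is at most $\alpha r/D_1$. Report the kept pairs at each time having at least $r$ of them.

The expected number of null pairs kept is at most $\alpha r$, so $\mathrm{FDR}^*\le\alpha$ under (C1). The values of $I$ for the two subsamples are at least $(1-2\eta)I\ge(1+0.8\varepsilon)b$ and $\eta I$, respectively. As before, $D_1\le2qs$ with probability tending to one, so the second threshold is at least $e^{-o(b)}$. Lemma 2 shows that all but $o_p(s)$ of the changed coordinates at a $d$-strong change-point pass both stages.

*Theorem 5(ii).* Replace $b$ by $\bar b$ in the definitions of $B$, $u'$ and $u$. Choose $k$ with $u'/(1+\eta)<u_k\le u'$. Then $k=O(\bar b)$, and eventually
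$$M_k\le pu'\,O(\bar b^{\,3})\le se^{-B-\varepsilon\bar b/4}.$$
By (A.7) and (A.8) with $(\beta,N)=(\alpha,T)$,
$$\mathrm P\{\hat v_k>(1-\eta)^2\alpha s\}=O(\bar b^{\,2}e^{-\bar b})\to0 .$$
At a $d$-strong change-point, all but $o_p(s)$ changed coordinates have $P_{tj}\le u_k$. Thus (3.2) holds with probability tending to one, and these coordinates are reported. $\square$

### A.6. Proof of Theorem 4(ii)

We first give a condition under which a planted map cannot be detected. Consider an array of independent directions in $\mathbb R^n$ with $N$ rows, each consisting of $K$ groups of $M$ cells. Under $\mathbb P_0$, all directions are uniform. Under $\mathbb P_1$, one row is chosen uniformly, and one uniformly chosen cell in each of its groups has the distribution in Lemma 2.

**Lemma 4.** *Suppose that $I\to\infty$, $KI=O(\log N)$, and $I\le(1-\gamma)(\log M+K^{-1}\log N)$ for a fixed $\gamma>0$. Then the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ tends to zero.*

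*Proof.* The likelihood ratio is $N^{-1}\sum_t\mathcal L_t$, where $\mathcal L_t$ is the product, over the groups in row $t$, of the average likelihood ratio of their cells. Suppose that row $t$ is chosen, and let $\ell_1,\ldots,\ell_K$ be the likelihood ratios of its chosen cells. Given these cells and their directions, the mean of $\mathcal L_t$ is at most $\prod_g(1+\ell_g/M)$. By Markov's inequality and Lemma 2,
$$\begin{aligned}
\log\mathcal L_t&\le K\{\log2+(I-\log M)_+\}+\sum_g(\log\ell_g-I)_++O_p(1)\\
&\le(1-\gamma)\log N+o_p(\log N).
\end{aligned}$$
Hence $\tilde{\mathcal L}_t=\mathcal L_t\mathbf 1\{\mathcal L_t\le N^{1-\gamma/2}\}$ has $\mathbb P_0$-mean tending to one. The variance of $N^{-1}\sum_t\tilde{\mathcal L}_t$ is at most $N^{-\gamma/2}\to0$. The likelihood ratio therefore tends to one in $L^1(\mathbb P_0)$. $\square$

Suppose, for a contradiction, that valid procedures have power tending to one along a subsequence. Increasing $d$ can only increase the power, so we may take $I=(1-\varepsilon)b$. Keep the notation $L$ and $B$ from A.5, and put $M=\lfloor p/s\rfloor$, so that $\log M=L+o(1)$.

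*Reduction to directions.* We use distributions with $X_{i1}=0$ and increments independent over time. At each time, the coordinates form independent blocks of at most $\lambda$ identical coordinates, so (C2) holds. Coordinates not mentioned below are independent and null.

Give every block at every time an independent standard deviation $\sigma$, with $\log\sigma$ uniform on $[-A,A]$, keeping its effect size fixed. Its data vector is $Y=\sigma(mo+Z)$. The law of $(\log\|Y\|,Y/\|Y\|)$ differs in total variation from the product of the uniform law on $[-A,A]$ and the law of the direction by at most
$$\mathrm E\min\big\{1,\ \big|\log\|mo+Z\|\big|/(2A)\big\}.$$
There are finitely many blocks, so $A$ can be chosen large enough that these errors sum to $o(1)$. Simulating the norms independently gives randomized procedures that use only the directions. In the configurations below, they have $\mathrm{FDR}^*\le\alpha+o(1)$ and power tending to one. After passing to a further subsequence, one of two cases holds throughout.

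*Case 1: $B\le\varepsilon b/2$.* Here $I\le(1-\varepsilon/2)L$. Take one change-point and blocks of size one. Form $s$ groups of $M$ coordinates, and give effect $d$ to one uniformly chosen coordinate in each group. Fix an integer $C>1/(1-\alpha)$.

For a given group, consider the event that its changed coordinate is rejected and the group has at most $C$ rejections. If the whole group were null, the chosen index would be independent of the data, and this event would have probability at most $C/M$. Its actual probability is therefore at most
$$\mathrm P(\ell>M^{1-\varepsilon/4})+CM^{-\varepsilon/4},$$
which tends to zero by Lemma 2. Since the power tends to one, all but $o_p(s)$ groups must have more than $C$ rejections. The false discovery proportion is then at least $1-1/C-o_p(1)$, a contradiction.

*Case 2: $B>\varepsilon b/2$.* Fix $\alpha<\alpha_1<\alpha_2<1$ with $\alpha/\alpha_2\ge1-\varepsilon/4$, and set
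$$(N,k)=\begin{cases}(T-1,\ s),&\text{if }\log T\ge\alpha^{-1}\log q,\\ (q,\ \lceil\alpha_2s\rceil),&\text{otherwise.}\end{cases}$$
Write $k$ as a sum of $K=\lceil k/\lambda\rceil$ positive integers, each at most $\lambda$. At each of the first $N$ times, give effect $d$ to the first $s-k$ coordinates, taken to be independent. From the other coordinates form $K$ groups of $M$ blocks, where the block size in each group is the corresponding summand of $k$. This is possible because $s-k+Mk\le Ms\le p$.

Let $\mathbb P_0$ and $\mathbb P_1$ be as in Lemma 4, with these blocks as the cells. All resulting configurations belong to $\mathcal P(s,\lambda,q)$. In particular, when $k=s$ there is no change-point under $\mathbb P_0$ and exactly one under $\mathbb P_1$.

By (C3) and $B\to\infty$,
$$K^{-1}\log N\ge\{1-\varepsilon/4-o(1)\}B .$$
Hence $KI=O(\log N)$, and eventually $I\le(1-\varepsilon/2)(\log M+K^{-1}\log N)$. Lemma 4 applies.

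Let $\mathcal G$ be the event that some map has at least $\alpha_1s$ rejections outside the first $s-k$ coordinates. Under $\mathbb P_1$, the chosen time is $d$-strong and has $k\ge\alpha_2s$ changed coordinates outside that set. Thus $\mathbb P_1(\mathcal G)\to1$, and Lemma 4 gives $\mathbb P_0(\mathcal G)\to1$.

Under $\mathbb P_0$, all these rejections are false, and each map has at most $s-k\le(1-\alpha_1)s$ true discoveries. On $\mathcal G$ we therefore have $\max_t\mathrm{FDP}_t\ge\alpha_1$. This gives $\mathrm{FDR}^*\ge\alpha_1-o(1)$, contradicting $\mathrm{FDR}^*\le\alpha+o(1)$. $\square$

## References

Abraham, K., Castillo, I. and Roquain, É. (2024). Sharp multiple testing boundary for sparse sequences. *Ann. Statist.* **52**.

Arias-Castro, E. and Chen, S. (2017). Distribution-free multiple testing. *Electron. J. Stat.* **11**.

Benjamini, Y. and Bogomolov, M. (2014). Selective inference on multiple families of hypotheses. *J. R. Stat. Soc. B* **76**.

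Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. B* **57**.

Blanchard, G., Neuvial, P. and Roquain, É. (2020). Post hoc confidence bounds on false positives using reference families. *Ann. Statist.* **48**.

Bücher, A. and Decker, C. (2026). Simultaneous change-point inference for high-dimensional functional time series. arXiv:2609.05077.

Butucea, C. and Ingster, Y. I. (2013). Detection of a sparse submatrix of a high-dimensional noisy matrix. *Bernoulli* **19**.

Chan, H. P. and Walther, G. (2015). Optimal detection of multi-sample aligned sparse signals. *Ann. Statist.* **43**.

Chatterjee, S. (2014). *Superconcentration and Related Topics*. Springer.

Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* **280**.

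Ding, J., Eldan, R. and Zhai, A. (2015). On multiple peaks and moderate deviations for the supremum of a Gaussian field. *Ann. Probab.* **43**.

Hemerik, J., Solari, A. and Goeman, J. J. (2019). Permutation-based simultaneous confidence bounds for the false discovery proportion. *Biometrika* **106**.

Katsevich, E. and Ramdas, A. (2020). Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. *Ann. Statist.* **48**.

Kriegeskorte, N., Simmons, W. K., Bellgowan, P. S. F. and Baker, C. I. (2009). Circular analysis in systems neuroscience: the dangers of double dipping. *Nat. Neurosci.* **12**.

Langsrud, Ø. (2005). Rotation tests. *Stat. Comput.* **15**.

Lei, L., Ramdas, A. and Fithian, W. (2021). A general interactive framework for false discovery rate control under structural constraints. *Biometrika* **108**.

Meinshausen, N. (2006). False discovery control for multiple tests of association under general dependence. *Scand. J. Stat.* **33**.

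Ouerfelli, D.-E., Arlot, S., Bleakley, K. and Pamphile, P. (2026). Post hoc inference for component attribution in multivariate change-point detection. arXiv:2607.14814.

Peng, C., Wu, M., Yan, Q., Chen, D. and Shen, Z. (2026). ARM: detector-agnostic changepoint attribution with finite-sample error control. arXiv:2608.01691.

Wasserman, L. and Roeder, K. (2009). High-dimensional variable selection. *Ann. Statist.* **37**.

Zhong, P.-S. and Li, J. (2016). Test for temporal homogeneity of means in high-dimensional longitudinal data. arXiv:1608.07482.

Zrnic, T. and Fithian, W. (2024). Locally simultaneous inference. *Ann. Statist.* **52**.
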